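# A note on when the bootstrap mean obeys Cramér's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

For independent, identically distributed observations in a separable Banach space, with no moment assumption, the nonparametric bootstrap mean is shown to obey Cramér's theorem almost surely if and only if the sample mean obeys it. The theorem is taken in its extended form, which agrees with the usual one on the line, for laws with a density in $\mathbb R^d$, and whenever the rate function has compact level sets. The criterion is that an integrability index equals one. In general this index is the exact fraction of the Cramér rate that survives in the upper bound, and for laws on $\mathbb R^d$, $d\ge3$, with $p$ moments its least value is $2p/(2p+d-2)$. Even when Cramér's theorem fails, the bootstrap reproduces the upper limit of the exponential rate for the norm of the mean, at all but countably many levels. Applications to maximum likelihood are given.

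## 1 Deviations of the bootstrap mean

Let $X,X_1,X_2,\ldots$ be independent with a common Borel law $P$ on a separable Banach space $E$. Nothing else is assumed about $P$. Write $\bar X_n$ for the mean and $P_n$ for the empirical measure of the first $n$ observations. Given the data, draw $Y_{n,1},\ldots,Y_{n,m}$ independently from $P_n$ (Efron, 1979). Their mean is $\bar Y_n$, and $\Pr^*$ denotes conditional probability given the data. The size $m=m_n$ is nonrandom and tends to infinity; the ordinary bootstrap has $m=n$.

For $t$ in the dual space $E^*$ and $x\in E$, put

$$\psi(t)=\mathbb E\,e^{t(X)},\qquad \Lambda(t)=\log\psi(t),\qquad I(x)=\sup_{t\in E^*}\{t(x)-\Lambda(t)\}.$$

Newton (1993) treated nondegenerate laws on the line with $\psi$ finite near the origin. For levels $a>\mathbb EX$ that are means of conjugate distributions, he proved

$$\Pr{}^*(\bar Y_n>a)^{1/m}\to\inf_{s\ge0}e^{-sa}\psi(s)\qquad a.s. \tag{1}$$

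The same limit governs the sample mean. Li, Rosalsky and Al-Mutairi (2002) extended this to a large deviation principle in Banach spaces. Their argument rests on a theorem of Bolthausen (1984), which requires $\mathbb E\,e^{s\|X\|}<\infty$ for every $s$. Principles for the bootstrap empirical measure are given by Barbe and Bertail (1995), Newton (1996), Chaganty (1997), and Trashorras and Wintenberger (2014).

Some condition is to be expected, since Cramér's upper bound can fail for the sample mean itself (Slaby, 1988, Dinwoodie, 1991). For the sample mean, exact conditions are known when $I$ is required to have compact level sets (de Acosta, 1985, Gao, 1997, Arcones, 2003). We find the exact condition for the bootstrap, without that requirement.

For $B\subset E$, let $B^\circ$ be the interior and $B^\delta$ the open $\delta$-neighborhood, and put

$$I(B)=\inf_B I,\qquad I(B+)=\lim_{\delta\downarrow0}I(B^\delta).$$

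Given $\lambda\in[0,1]$, say that laws $\mu_n$ satisfy $C(\lambda)$ at speed $v_n$ if, for every Borel set $B$,

$$-I(B^\circ)\le\liminf_n\frac{\log\mu_n(B)}{v_n}\le\limsup_n\frac{\log\mu_n(B)}{v_n}\le-\lambda\,I(B+),$$

with $0\cdot\infty=0$. The speed is $n$ for the sample mean and $m$ for the bootstrap mean. Property $C(1)$ is Cramér's theorem in the *extended* form of Borovkov and Mogul'skii (2010).

For a nonempty bounded $A\subset E^*$, write $\varphi_A(x)=\sup_{t\in A}t(x)$. Set

$$K_r=\{t:\|t\|\le r,\ \Lambda(t)\le r\},\qquad r=1,2,\ldots,$$

and define the index

$$\kappa=\sup\big\{\lambda\in[0,1]:\ \mathbb E\exp\{\lambda\varphi_{K_r}(X)\}<\infty\text{ for every }r\big\}.$$

**Theorem 1** *Let $P$ be any law on $E$.*

*(a) The sample mean satisfies $C(\kappa)$. With probability one, so does the bootstrap mean.*

*(b) If $\kappa<\lambda\le1$, there is a nonrandom closed set on which the upper bound in $C(\lambda)$ fails for the sample mean. Provided $m/\log n\to\infty$, it almost surely fails on the same set for the bootstrap mean.*

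*In particular, when $m/\log n\to\infty$, the bootstrap mean almost surely satisfies $C(1)$ if and only if the sample mean does, and this happens if and only if $\kappa=1$.*

Theorem 1 is a large deviation counterpart of the equivalence proved by Giné and Zinn (1990) for the central limit theorem.

The usual large deviation principle has $I(F)$ in place of $I(F+)$ for closed sets $F$. It implies $C(1)$, so $\kappa=1$ is always necessary for it. The next result lists cases in which $\kappa=1$ is also sufficient. We do not claim sufficiency in other cases.

**Proposition 1** *We have $I(F+)=I(F)$ for every closed $F$ if (i) $E=\mathbb R$, or (ii) $I$ has compact level sets, or (iii) $E=\mathbb R^d$ and $P$ gives no mass to any affine hyperplane. In case (iii), $I$ is continuous as a map into $[0,\infty]$, and $I(B+)=I(B)$ for every set $B$.*

If all exponential moments of $\|X\|$ are finite, then $\kappa=1$ because $\varphi_{K_r}(x)\le r\|x\|$, and (ii) holds (Bahadur and Zabell, 1979). This recovers the principle of Li, Rosalsky and Al-Mutairi for independent data. In finite dimensions far less is needed.

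**Theorem 2** *Let $E=\mathbb R^d$ and $p>0$.*

*(a) If $d=1$, then $\kappa=1$.*

*(b) If $d=2$ and $\mathbb E(\log^+|X|)^p<\infty$, then $\kappa\ge p/(p+1)$.*

*(c) If $d\ge3$ and $\mathbb E|X|^p<\infty$, then $\kappa\ge 2p/(2p+d-2)$.*

*For every $p$, the bounds in (b) and (c) are attained by laws with a density.*

Thus for a law with a density, power moments of all orders give the usual principle for the bootstrap mean in every finite dimension. For $d\ge3$, no finite number of moments does.

When $\kappa<1$, the function $I$ no longer describes the sample mean. The bootstrap can still be right. Let $K\subset E^*$ be nonempty and weak\* compact; for example, the unit ball gives $\varphi_K(x)=\|x\|$. For $t\in K$, put

$$\sigma(t)=\sup\big\{s\ge0:\ \mathbb E\exp\{s\varphi_{K\cap V}(X)\}<\infty\text{ for some weak* neighborhood }V\text{ of }t\big\},$$

and let

$$\rho(a)=\sup_{t\in K}\ \inf_{0\le s\le\sigma(t)}e^{-sa}\psi(st),$$

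where $s$ ranges over finite values. The function $\rho$ is nonincreasing.

**Theorem 3** *Let $P$ be any law on $E$, and suppose $m/\log n\to\infty$. Put*

$$p_n=\Pr\{\varphi_K(\bar X_n)>a\},\qquad q_n=\Pr{}^*\{\varphi_K(\bar Y_n)>a\}.$$

*Almost surely, $\limsup p_n^{1/n}$ and $\limsup q_n^{1/m}$ both lie in $[\rho(a+),\rho(a)]$. Hence*

$$\limsup_n q_n^{1/m}=\limsup_n p_n^{1/n}=\rho(a)\qquad a.s. \tag{2}$$

*whenever $\rho(a+)=\rho(a)$. This holds for all but countably many $a$, and for every $a$ such that $\Pr\{t(X)>a\}>0$ for all $t\in K$.*

*If $K$ is finite, or if all exponential moments of $\|X\|$ are finite, the upper limits in (2) are limits, and $m\to\infty$ is enough.*

The case $E=\mathbb R$, $K=\{1\}$ is (1), now for every law and every $a$ with $\Pr(X>a)>0$. In general the upper limits cannot be replaced by limits; an example ends Section 4.

The agreement in (2) arises from two different mechanisms. The sample mean can deviate through one observation of size of order $n$, and no such observation need be in the data. The bootstrap instead takes an observation of size of order $\log n$ and repeats it on the order of $m/\log n$ times. The two costs turn out to be equal.

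Our subject is the bootstrap, and the statements about the sample mean are proved because the comparison needs them. All results concern exponents only. For relative errors at smaller deviations, see Hall (1990) and Wood (2000). The proofs follow two statistical illustrations.

## 2 Likelihoods with many rival parameters

Let $W_1,W_2,\ldots$ be independent and identically distributed, with a law that need not belong to the model. We compare a parameter $\theta_0$ with a compact metric set $\Theta_1$ of rivals, which may be finite, countable or a continuum. Suppose that the densities $f_\theta(w)$ are positive and finite, and continuous in $\theta\in\Theta_1$. Let $L_n$ be the loglikelihood of the sample and $L_n^*$ that of a bootstrap sample of size $n$. The chances that some rival beats $\theta_0$ are

$$p_n=\Pr\Big\{\max_{\Theta_1}L_n(\theta)>L_n(\theta_0)\Big\},\qquad q_n=\Pr{}^*\Big\{\max_{\Theta_1}L^*_n(\theta)>L^*_n(\theta_0)\Big\}.$$

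**Corollary 1** *Suppose that $\Pr\{f_\theta(W_1)>f_{\theta_0}(W_1)\}>0$ for each $\theta\in\Theta_1$. Then*

$$\limsup_n q_n^{1/n}=\limsup_n p_n^{1/n}\qquad a.s.$$

*If $\Theta_1$ is finite, both sequences converge, almost surely, to*

$$\max_{\theta\in\Theta_1}\ \inf_{s\ge0}\ \mathbb E\big\{f_\theta(W_1)/f_{\theta_0}(W_1)\big\}^s .$$

To see this, regard $\theta\mapsto\log\{f_\theta(W_i)/f_{\theta_0}(W_i)\}$ as an element $X_i$ of $E=C(\Theta_1)$. Apply Theorem 3 with $a=0$ and with $K$ the set of point evaluations.

The hypothesis is automatic when $\theta_0$ is the true value and each rival gives a different law. The corollary in Newton (1993) treats one rival at a time and assumes a moment generating function finite near zero. Here the whole set of rivals is handled at once, with no integrability condition.

## 3 An application

Newton (1996) justified Felsenstein's (1985) bootstrap for phylogenies when each character has finitely many states. Continuous characters fall outside that setting.

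In the Brownian model of Felsenstein (1973), character $i$ yields a vector $W_i$ of $k\ge2$ contrasts between species. The Gaussian likelihood of a tree depends on the data only through the mean of the matrices $X_i=W_iW_i^{\mathsf T}$. These lie in a space of dimension $d=k(k+1)/2$. Even for Gaussian characters they have only some exponential moments, and for lognormal characters their norm has none.

Take the $W_i$ to be independent and identically distributed. Suppose that an estimator selects the topology $\tau$ exactly when $\bar X_n$ lies in a Borel set $D_\tau$, and that $D_\tau$ is contained in the closure of its interior. Branch lengths may be maximized out, and $D_\tau$ need not be convex.

**Corollary 2** *Suppose that $W_1$ has a Lebesgue density and moments of all orders. Then the $n$th root of the chance of selecting $\tau$, and the $n$th root of the ordinary bootstrap support for $\tau$, both converge almost surely to $e^{-I(D_\tau)}$. If only $\mathbb E|W_1|^{2p}<\infty$, the limit points of both lie almost surely between $e^{-I(D_\tau)}$ and $\exp\{-2pI(D_\tau)/(2p+d-2)\}$.*

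Indeed, $X_1$ lies on a given hyperplane only if $W_1$ is a zero of a nonconstant polynomial. So Proposition 1(iii) applies and gives $I(D_\tau^\circ)=I(D_\tau)=I(D_\tau+)$. The rest is Theorems 1 and 2.

## 4 Proofs of the theorems

The starting point is the following result of Bahadur and Zabell (1979); see also Dembo and Zeitouni (1998, Theorem 6.1.3).

**Theorem 4** *For every law $P$ on $E$ and every open convex set $U$,*

$$n^{-1}\log\Pr(\bar X_n\in U)\to-I(U).$$

This gives the lower bound in $C(\kappa)$ for the sample mean.

We also use some standard facts. Closed balls of $E^*$ are weak\* compact and metrizable. By Fatou's lemma, $\Lambda$ is weak\* lower semicontinuous on each ball. Being convex, it is so on all of $E^*$, by the Krein–Šmulian theorem. Hence each $K_r$ is weak\* compact and convex, and the Fenchel–Moreau theorem gives

$$\Lambda(t)=\sup_x\{t(x)-I(x)\}. \tag{3}$$

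In particular $\inf I=0$. Since $\psi(t)\ge e^{-M\|t\|}\Pr(\|X\|\le M)$, the function $\psi$ is bounded away from zero on bounded sets. Finally, each $\varphi_A$ is Lipschitz, subadditive and positively homogeneous.

The first lemma adapts the grouping argument behind Theorem 4.

**Lemma 1** *With probability one, for every sequence $m\to\infty$, every open $O$ and every $x\in O$,*

$$\liminf_n m^{-1}\log\Pr{}^*(\bar Y_n\in O)\ge-I(x).$$

*Proof.* Almost surely $P_n\to P$ weakly. Fix such a data sequence. Let $U$ be an open ball about $x$ whose double lies in $O$, and let $U_0$ be an open ball with $P(U_0)>0$.

Fix $k$, and split the draws into $\lfloor m/k\rfloor$ groups of size $k$, with fewer than $k$ left over. If every group mean is in $U$ and every leftover draw is in $U_0$, then $\bar Y_n\in O$ once $m$ is large. Since $P_n^{\otimes k}\to P^{\otimes k}$ weakly and $U$, $U_0$ are open, the lower limit in the lemma is at least $k^{-1}\log\Pr(\bar X_k\in U)$. Let $k\to\infty$ and use Theorem 4. ∎

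### Proof of Theorem 3

Put $\Gamma_t(a)=\sup_{0\le s\le\sigma(t)}\{sa-\Lambda(st)\}$, so that $\rho=\sup_{t\in K}e^{-\Gamma_t}$.

*Upper bound.* We use the covering argument of Wald (1949) to show that, for any $m\to\infty$,

$$\limsup_n\Pr{}^*\{\varphi_K(\bar Y_n)\ge a\}^{1/m}\le\rho(a)\qquad a.s., \tag{4}$$

and likewise for the sample mean.

We may assume $\rho(a)<1$. Let $0<c<-\log\rho(a)$ and $t\in K$. By concavity there is $s$ with $0<s<\sigma(t)$ and $sa-\Lambda(st)>c$. As $V$ shrinks to $t$ along a countable base in $K$, we have $\varphi_{K\cap V}(x)\downarrow t(x)$ for each $x$. Dominated convergence therefore gives an open $V\ni t$ with

$$\mathbb E\exp\{s\varphi_{K\cap V}(X)\}<e^{sa-c}.$$

Cover $K$ by finitely many such sets $V_1,\ldots,V_N$, with constants $s_j$, and put $h_j=\varphi_{K\cap V_j}$. If $\varphi_K(\bar Y_n)\ge a$, then $\sum_i h_j(Y_{n,i})\ge ma$ for some $j$. By Markov's inequality,

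$$\Pr{}^*\{\varphi_K(\bar Y_n)\ge a\}\le\sum_{j=1}^N\Big(e^{-s_ja}\int e^{s_jh_j}\,dP_n\Big)^m .$$

By the strong law, the right side is eventually at most $Ne^{-cm}$, almost surely. This proves (4). For the sample mean, replace $P_n$ by $P$ and $m$ by $n$.

*Lower bound.* Fix $b>a$, $\varepsilon>0$, and $t\in K$ with $\Gamma_t(b)<\infty$. It suffices to show that $\limsup n^{-1}\log p_n$ and, almost surely, $\limsup m^{-1}\log q_n$ are at least $-\Gamma_t(b)-\varepsilon$. Countably many choices of $(b,\varepsilon,t)$ then give the bound $\rho(a+)$.

For $0\le\sigma<\infty$,

$$\inf_x\big\{I(x)+\sigma\,(b-t(x))^+\big\}=\sup_{0\le s\le\sigma}\{sb-\Lambda(st)\}. \tag{5}$$

Indeed, the left side is a finite convex function of $b$. By (3), its conjugate at $s$ is $\Lambda(st)$ for $0\le s\le\sigma$, and is infinite otherwise.

Suppose first that $\psi(st)=\infty$ for all $s>\sigma(t)$; this includes the case $\sigma(t)=\infty$. Then the right side of (5) is at most $\Gamma_t(b)$ for every $\sigma$. Taking $\sigma$ large gives a point $x$ with $t(x)>a$ and $I(x)<\Gamma_t(b)+\varepsilon$. Apply Theorem 4 and Lemma 1 to the half-space $\{t>a\}$. This gives the required bounds, even for the lower limits and for any $m\to\infty$. If $K$ is finite, or all exponential moments are finite, every $t\in K$ is of this kind, which proves the last assertion of the theorem.

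Now let $\sigma(t)<\infty$. By (5) there are $x$ and $s>\sigma(t)$ with

$$I(x)+su<\Gamma_t(b)+\varepsilon,\qquad u=(b-t(x))^+ .$$

If $u=0$, use the half-space as before. Suppose $u>0$, and put

$$\delta=(b-a)/2,\qquad V=\{t':|t'(x)-t(x)|<\delta\},\qquad h=\varphi_{K\cap V}.$$

Since $s>\sigma(t)$, we have $\mathbb E\,e^{sh(X)}=\infty$. Let $U$ be an open ball about $x$ such that $|t'(w-x)|<\delta$ for all $w\in U$ and $t'\in K$. Then

$$h(z)>u\ \text{ and }\ w\in U\quad\Longrightarrow\quad\varphi_K(z+w)>a. \tag{6}$$

To check this, choose $t'\in K\cap V$ with $t'(z)>u$. Then $t'(z+w)>u+t(x)-2\delta=a$.

Consider the sample mean. The series $\sum_n e^{sun}\Pr\{h(X)>un\}$ diverges, so $\Pr\{h(X)>un\}\ge n^{-2}e^{-sun}$ for infinitely many $n$. By (6),

$$p_n\ge\Pr\{h(X_1)>un\}\ \Pr\{(X_2+\cdots+X_n)/n\in U\}.$$

Theorem 4, applied to a smaller ball about $x$, gives $\limsup n^{-1}\log p_n\ge-su-I(x)$.

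Consider the bootstrap mean. The series $\sum_n\Pr\{sh(X)>\log n\}$ diverges. By the second Borel–Cantelli lemma, almost surely $sh(X_n)>\log n$ for infinitely many $n$. Put

$$k=k_n=\lceil sum/\log n\rceil .$$

Then $k=o(m)$, and $k\log n=m(su+o(1))$ because $m/\log n\to\infty$. For the values of $n$ just found, $h(kX_n/m)>u$. The first $k$ draws all equal $X_n$ with conditional probability at least $n^{-k}$. So, by (6),

$$q_n\ge n^{-k}\ \Pr{}^*\{(Y_{n,k+1}+\cdots+Y_{n,m})/m\in U\}.$$

Lemma 1, with size $m-k$ and a smaller ball, gives $\limsup m^{-1}\log q_n\ge-su-I(x)$.

*Continuity.* A monotone function has at most countably many jumps. Suppose that $\Pr\{t(X)>a\}>0$ for every $t\in K$. For each $t$ there is then $b>a$ with

$$\Gamma_t(b)\le-\log\Pr\{t(X)\ge b\}<\infty.$$

The function $\Gamma_t$ is nonnegative, nondecreasing and convex, so it is continuous at $a$. Therefore $\rho$ is lower semicontinuous at $a$, and $\rho(a+)=\rho(a)$. ∎

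A finite covering of $K$ also shows that

$$\mathbb E\,e^{s\varphi_K(X)}=\infty\quad\Longrightarrow\quad\sigma(t)\le s\ \text{ for some }t\in K. \tag{7}$$

### Proof of Theorem 1

We must show that the sets $K_r$ suffice to detect the level of $I$, uniformly over unbounded parts of $E$. The next lemma does this by halving a functional for as long as it helps.

**Lemma 2** *For each $c>0$ there are $L,\eta>0$ with the following property. Whenever $t(x)-\Lambda(t)\ge c$, some $t'=2^{-j}t$, $j\ge0$, satisfies*

$$t'(x)-\Lambda(t')\ge c\qquad\text{and}\qquad\Pr\{|t'(X)-\Lambda(t')|\le L\}>\eta .$$

*Proof.* Choose $L$ and $\eta$ so that $2e^{-L/2}+\eta e^{L/2}\le e^{-c}$. Put $Z=t(X)-\Lambda(t)$, so that $\mathbb E\,e^Z=1$. Splitting according to $Z<-L$, $Z>L$ and $|Z|\le L$ gives

$$\mathbb E\,e^{Z/2}\le2e^{-L/2}+e^{L/2}\Pr(|Z|\le L).$$

If $\Pr(|Z|\le L)\le\eta$, it follows that $\Lambda(t/2)\le\Lambda(t)/2-c$. Then $t(x)/2-\Lambda(t/2)\ge c$, and we repeat the step with $t/2$. The process stops, because $2^{-j}t(x)-\Lambda(2^{-j}t)\to0$ by dominated convergence. ∎

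Put $I_r(x)=\sup_{t\in K_r}\{t(x)-\Lambda(t)\}$.

**Lemma 3** *If $I(B+)>c>0$, then there is an $r$ such that $I_r\ge c$ on $B$.*

*Proof.* Choose $c'>c$ and $\delta>0$ with $I\ge c'$ on $B^\delta$. Put $R=c'/\delta$ and

$$H(x)=\inf_y\{I(y)+R\|x-y\|\}.$$

Then $H$ is finite, convex and Lipschitz, and $H\ge c'$ on $B$. By (3), its conjugate equals $\Lambda$ on $\{\|t\|\le R\}$ and is infinite elsewhere. So for each $x\in B$ there is $t$ with $\|t\|\le R$ and $t(x)-\Lambda(t)\ge c$.

Take $t'$ from Lemma 2. Then $\|t'\|\le R$ and $\Pr\{R\|X\|\ge\Lambda(t')-L\}>\eta$. If $M$ is such that $\Pr(\|X\|>M)\le\eta$, this forces $\Lambda(t')\le L+RM$. Any integer $r\ge\max(R,L+RM)$ will do. ∎

*Part (a).* The lower bounds are Theorem 4 and Lemma 1. For the upper bounds we may assume $\kappa>0$. Fix $r$, and rational numbers $c>0$ and $\lambda\in(0,\kappa)$. Apply (4) to the observations $(X_i,1)\in E\times\mathbb R$ and the weak\* compact set

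$$K=\{(t,-b):t\in K_r,\ \Lambda(t)\le b\le r\}.$$

Here $\varphi_K(x,1)=I_r(x)$, which is at most $\varphi_{K_r}(x)$ plus a constant. Hence $\sigma\ge\lambda$ throughout $K$. By Jensen's inequality, $\mathbb E\,e^{\lambda(t(X)-b)}\le1$ for $(t,-b)\in K$. Thus $\rho(c)\le e^{-\lambda c}$, and

$$\limsup_n m^{-1}\log\Pr{}^*\{I_r(\bar Y_n)\ge c\}\le-\lambda c\qquad a.s.$$

The same bound holds for the sample mean. Only countably many triples $(r,c,\lambda)$ are involved, so one null set serves for all. By Lemma 3, every $B$ with $I(B+)>c$ lies in some set $\{I_r\ge c\}$. Let $c\uparrow I(B+)$ and $\lambda\uparrow\kappa$.

*Part (b).* Choose $s\in(\kappa,\lambda)$ and $r$ with $\mathbb E\exp\{s\varphi_{K_r}(X)\}=\infty$, and take $K=K_r$. Let $\gamma>0$ be a lower bound for $\psi$ on the ball of radius $r$. By (7), $\rho(b)\ge\gamma e^{-sb}$ for $b>0$.

For $a>0$, put $F=\{\varphi_K\ge a\}$. By Theorem 3, the upper limit for $F$ on the logarithmic scale is at least $\log\gamma-sa$. This holds for the sample mean and, almost surely, for the bootstrap mean. On the other hand, $I\ge\varphi_K-r$ and $\varphi_K$ is Lipschitz, so $I(F+)\ge a-r$. For large $a$,

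$$\log\gamma-sa>-\lambda(a-r)\ge-\lambda I(F+).\qquad ∎$$

### Proof of Proposition 1

For (i) and (ii), suppose $I(F+)<c$. There are points $x_j$ with $I(x_j)\le c$, and points $y_j\in F$ with $\|x_j-y_j\|\to0$. If $(x_j)$ has a convergent subsequence, as it must in case (ii), its limit lies in $F$ and $I(F)\le c$ by lower semicontinuity. Otherwise $E=\mathbb R$, and a subsequence tends to $+\infty$ or to $-\infty$. Then some $y_j$ lies between two of the $x_i$, and $I(y_j)\le c$ by convexity.

For (iii), fix $c>0$ and take $L,\eta$ from Lemma 2. There is $\delta>0$ such that every slab of width at most $\delta$ has probability at most $\eta$. Otherwise, tightness and compactness of the sphere would produce a hyperplane of mass at least $\eta$. So the functional $t'$ of Lemma 2 has $|t'|\le R=2L/\delta$. Consequently,

$$I(x)>c\quad\Longrightarrow\quad I(y)\ge c-R|y-x|\ \text{ for all }y.$$

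This gives $I(B+)=I(B)$. It also gives upper semicontinuity of $I$, and hence continuity. ∎

### Proof of Theorem 2

Write $K=K_r$. If $d=1$, then $K$ is an interval $[t_-,t_+]$, and $\mathbb E\,e^{\varphi_K(X)}\le\psi(t_-)+\psi(t_+)<\infty$.

*The inequalities.* Let $d\ge2$. We use the following theorem (Dudley, 1974, Bronshtein and Ivanov, 1975). For $0<\delta<1$, a nonempty compact convex set in a ball of radius $r$ in $\mathbb R^k$ lies within distance $\delta$ of the convex hull of at most $C(k,r)\delta^{-(k-1)/2}$ of its points.

Fix $\varepsilon>0$. Below, $C$ denotes constants that do not depend on $M\ge2$. Put $\ell_i=r(1+\varepsilon)^{-i}$ for $0\le i\le N$, where $N\le C\log M$ is the first index with $\ell_N\le1/M$. Apply the theorem with $k=d-1$ and $\delta=1/M$ to each nonempty slice $K\cap\{t_j=\pm\ell_i\}$, $1\le j\le d$. Let $T\subset K$ consist of all the resulting points and the origin. Then

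$$|T|\le CM^{(d-2)/2}\log M.$$

Let $|x|\le M$ and $t\in K$. If $\max_j|t_j|<\ell_N$, then $t\cdot x\le\sqrt d$. Otherwise, since $K$ is convex and contains $0$, the point $t$ is a multiple of a point in one of the slices, by a factor in $[1,1+\varepsilon]$. In that case $t\cdot x\le(1+\varepsilon)(\varphi_T(x)+1)$. It follows that

$$\mathbb E\big[e^{\varphi_K(X)/(1+\varepsilon)};\,|X|\le M\big]\le C\sum_{t\in T}\psi(t)\le CM^{(d-2)/2}\log M .$$

For $0<\nu<1$ and $M'<M$, Hölder's inequality gives

$$\mathbb E\big[e^{\nu\varphi_K(X)/(1+\varepsilon)};\,M'<|X|\le M\big]\le C\big(M^{(d-2)/2}\log M\big)^{\nu}\Pr(|X|>M')^{1-\nu}.$$

Now sum over successive shells, using Markov's inequality for the last factor. In case (c), take radii $2^j$; the series converges if $\nu(d-2)/2<p(1-\nu)$. In case (b), take radii $\exp(2^j)$; it converges if $\nu<p(1-\nu)$. Letting $\varepsilon\downarrow0$ proves both inequalities.

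*Equality in (c).* Let $Z\ge1$ have a finite moment of order $p$ and of no higher order. Let $U$ be independent of $Z$ and uniform on the unit sphere of $\mathbb R^{d-1}$. With $b=p+(d-2)/2$, put

$$X=(b\log Z-Z,\ ZU).$$

Then $\mathbb E|X|^p<\infty$. For a unit vector $v\in\mathbb R^{d-1}$ and $t_v=(1,v)$,

$$t_v\cdot X=b\log Z-Z(1-v\cdot U).$$

Since $\Pr(1-v\cdot U\le y)\le Cy^{(d-2)/2}$, we have $\mathbb E\,e^{-z(1-v\cdot U)}\le Cz^{-(d-2)/2}$. Hence $\psi(t_v)\le C\,\mathbb EZ^p$, and all the $t_v$ lie in a single $K_r$. Taking $v=U$ shows that $\varphi_{K_r}(X)\ge b\log Z$. Therefore $\kappa\le p/b=2p/(2p+d-2)$.

*Equality in (b).* Take probabilities $\pi_j$ proportional to $j^{-1-p}(\log j)^{-2}$, $j\ge2$, and put $L_j=\log(1/\pi_j)$. Choose $A>2$ with $(1+p)(1-2/A)>1$. Let $X$ equal

$$x_j=L_j\,(2A^j,\ A^{2j})$$

with probability $\pi_j$. Since $\log^+|x_j|=O(j)$, the moment condition holds. For $t_i=(A^{-i},-A^{-2i})$,

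$$t_i\cdot x_j=L_j(2w-w^2),\qquad w=A^{j-i}.$$

This is negative for $j>i$, equals $L_j$ for $j=i$, and is at most $2L_j/A$ for $j<i$. So $\psi(t_i)\le2+\sum_j\pi_j^{1-2/A}<\infty$, and all the $t_i$ lie in a single $K_r$. But

$$\mathbb E\exp\{\lambda\varphi_{K_r}(X)\}\ge\sum_j\pi_j^{1-\lambda}=\infty\qquad\text{for }\lambda>p/(p+1).$$

In both examples, add to $X$ an independent vector uniform on the unit ball. This produces a density and changes the estimates only by bounded factors. ∎

### Upper limits are needed in Theorem 3

Put $y_1=8$, $y_{k+1}=y_k^3$ and $N_k=\lceil e^{2y_k}\rceil$. Let $E=c_0$, with unit vectors $e_{k,j}$ indexed by $k\ge1$ and $1\le j\le N_k$. Let $X=y_ke_{k,j}$ with probability $e^{-y_k}/N_k$, and let $X=0$ otherwise. Take $\varphi_K$ to be the norm, $a=1$ and $m=n$.

Here $\mathbb E\,e^{s\|X\|}$ is finite exactly for $s<1$. Also $\psi\ge\Pr(X=0)>0.99$. By (7) and Theorem 3, both upper limits are at least $0.99/e$.

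Each coordinate of $X$ has moment generating function at most $1+e^{-8}$ at the point $2$. So, along $n=y_k^2$,

$$p_n\le n\sum_{i>k}e^{-y_i}+\Big(\sum_{i\le k}N_i\Big)\big\{e^{-2}(1+e^{-8})\big\}^n ,$$

which gives $\liminf p_n^{1/n}\le e^{-2}(1+e^{-8})$.

For the bootstrap, take $n=\lceil\exp(y_k^2)\rceil$. By the Borel–Cantelli lemma and Hoeffding's inequality, almost surely for large $k$ the sample contains no value of norm above $y_k$, and every atom of norm at most $y_k$ has empirical frequency within $n^{-1/3}$ of its probability. Each coordinate then has empirical moment generating function at most $1+e^{-8}+n^{-1/3}e^{2y_k}$ at the point $2$. At most $n$ coordinates are occupied, so $\liminf q_n^{1/n}\le e^{-2}(1+e^{-8})$ as well. Neither sequence converges.

Finally, $I(x)\ge2\|x\|-e^{-8}$, so $C(1)$ fails on $\{\|x\|>1\}$. In infinite dimensions, therefore, one finite exponential moment does not give Cramér's theorem for the bootstrap.

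## References

Arcones, M. A. (2003). Large deviations of empirical processes, *in High Dimensional Probability III*, Birkhäuser, Basel, pp. 205–223.

Bahadur, R. R. and Zabell, S. L. (1979). Large deviations of the sample mean in general vector spaces, *Annals of Probability* **7**: 587–621.

Barbe, P. and Bertail, P. (1995). *The Weighted Bootstrap*, Springer, New York.

Bolthausen, E. (1984). On the probability of large deviations in Banach spaces, *Annals of Probability* **12**: 427–435.

Borovkov, A. A. and Mogul'skii, A. A. (2010). On large deviation principles in metric spaces, *Siberian Mathematical Journal* **51**: 989–1003.

Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra, *Siberian Mathematical Journal* **16**: 852–853.

Chaganty, N. R. (1997). Large deviations for joint distributions and statistical applications, *Sankhyā A* **59**: 147–166.

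de Acosta, A. (1985). Upper bounds for large deviations of dependent random vectors, *Z. Wahrsch. Verw. Gebiete* **69**: 551–565.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edn, Springer, New York.

Dinwoodie, I. H. (1991). A note on the upper bound for i.i.d. large deviations, *Annals of Probability* **19**: 1732–1736.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory* **10**: 227–236.

Efron, B. (1979). Bootstrap methods: Another look at the jackknife, *Annals of Statistics* **7**: 1–26.

Felsenstein, J. (1973). Maximum-likelihood estimation of evolutionary trees from continuous characters, *American Journal of Human Genetics* **25**: 471–492.

Felsenstein, J. (1985). Confidence limits on phylogenies: An approach using the bootstrap, *Evolution* **39**: 783–791.

Gao, F. (1997). A note on Cramér's theorem, *in Séminaire de Probabilités XXXI*, Springer, Berlin, pp. 77–79.

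Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures, *Annals of Probability* **18**: 851–869.

Hall, P. (1990). On the relative performance of bootstrap and Edgeworth approximations of a distribution function, *Journal of Multivariate Analysis* **35**: 108–129.

Li, D., Rosalsky, A. and Al-Mutairi, D. K. (2002). A large deviation principle for bootstrapped sample means, *Proc. Amer. Math. Soc.* **130**: 2133–2138.

Newton, M. A. (1993). A note on bootstrap large deviations and discrete parameter spaces, *Technical Report 904*, Department of Statistics, University of Wisconsin.

Newton, M. A. (1996). Bootstrapping phylogenies: Large deviations and dispersion effects, *Biometrika* **83**: 315–328.

Slaby, M. (1988). On the upper bound for large deviations of sums of i.i.d. random vectors, *Annals of Probability* **16**: 978–990.

Trashorras, J. and Wintenberger, O. (2014). Large deviations for bootstrapped empirical measures, *Bernoulli* **20**: 1845–1878.

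Wald, A. (1949). Note on the consistency of the maximum likelihood estimate, *Ann. Math. Statist.* **20**: 595–601.

Wood, A. T. A. (2000). Bootstrap relative errors and sub-exponential distributions, *Bernoulli* **6**: 809–834.
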